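# EV-GAN without saturation: Simulation of heavy-tailed margins with two latent coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

The EV-GAN generator simulates a heavy-tailed distribution by approximating a transform of its quantile function with $J$ ReLU neurons. This method saturates at the rate $J^{-2}$: further smoothness of the distribution does not help. A generator, however, only has to produce the right law. We ask how accurately the same architecture can reproduce the law of one margin. With one latent coordinate, the worst-case error over smooth distributions with second-order parameter $\rho<-1$ is exactly of order $J^{-3}$. With two latent coordinates, saturation disappears. For every $\rho<0$, a distribution with $s$ derivatives is reproduced with relative error $\mathcal O(J^{-s})$ on all its quantiles, and this rate is optimal up to a logarithmic factor. In contrast, a one hidden layer ReLU network with uniform input and a fixed output transformation saturates in every latent dimension.

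**Keywords:** Extreme quantiles, generative models, latent dimension, approximation rates

## 1. Introduction

**Context of simulation.** A ReLU neural network (NN) fed with uniform or Gaussian noise cannot generate heavy tails (Huster et al., 2021). The EV-GAN of Allouche et al. (2022) overcomes this by passing one latent coordinate directly to the output layer. Let $Z$ be uniform on $[0,1]^{d'}$, let $\sigma$ be the ReLU function, and put
$$\tau(u)=\log\frac{2}{1-u^2},\qquad \theta(u)=\frac1{\tau(u)}.$$
The first margin of the generator is $\tilde X=\exp\{\tau(Z^{(1)})G(Z)\}$, where
$$G(z)=\sum_{j=1}^J a_j\sigma(w_j\cdot z+b_j)+E(z^{(1)}),\qquad E=\sum_{k=1}^6\kappa_ke_k. \tag{1}$$
The correction functions are
$$e_1=5u^4-4u^5,\qquad e_2=u(1-u)^2,\qquad e_3=\frac{e_1}{\log(1-u)},\qquad e_4=-e_1\operatorname{li}(1-u),$$
$$e_5=e_4+(1-u)e_3,\qquad e_6=\frac12\Big(e_5+\frac{(1-u)e_3}{\log(1-u)}\Big),$$
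with $\operatorname{li}$ the logarithmic integral. We denote by $\mathcal G_J^{d'}$ the set of functions (1) with arbitrary real parameters.

**Background results.** Let $X\ge1$ have quantile function $q_X$. Allouche et al. (2022, Theorem 4) approximate the tail-index function (TIF) $\theta\log q_X$ by elements of $\mathcal G^1_J$. Their rate is almost $J^{\rho}$ if the second-order parameter $\rho$ lies in $[-2,-1)$, and is $J^{-2}$ if $\rho<-2$. They make two further comments. The rate $J^{-2}$ is in general the best possible, by Yarotsky (2017). Moreover, the other latent coordinates serve to create dependence and are not needed for the accuracy of a margin (see the discussion after their equation (20)). Both comments are correct for the approximation of the TIF. But many other functions generate the same law, and it does not seem to have been asked whether they are cheaper.

The higher-order results that we know of use other architectures. Bailey and Telgarsky (2018) obtain fast rates for Gaussian targets by letting the depth grow. They also observe that summing many uniform inputs helps. Allouche et al. (2024) use eLU activations and higher-order conditions to extrapolate extreme quantiles. Kwon and Chae (2024) reach every order of smoothness with one hidden ReLU layer by adding Gaussian noise to the output. Their bounds are in Hellinger distance and do not control extreme quantiles. Under moment assumptions alone, Yang et al. (2022) obtain Wasserstein rates of order one in dimension one. Finally, Girard et al. (2024) relate the latent dimension of a generator with heavy-tailed input to the approximation of tail dependence.

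**Our contributions.** We keep the architecture (1) and compare laws directly, through
$$\Delta(X,G)=\sup_{0<u<1}\Big|\log\frac{q_{\tilde X}(u)}{q_X(u)}\Big|,\qquad \Delta^{\rm TIF}(X,G)=\sup_{0<u<1}\theta(u)\Big|\log\frac{q_{\tilde X}(u)}{q_X(u)}\Big|.$$
The first criterion is a uniform relative error on quantiles. The second is the uniform distance between the TIFs of $X$ and $\tilde X$, and it satisfies $\Delta^{\rm TIF}\le\Delta/\log2$. Our upper bounds for (1) hold for $\Delta$, and our lower bounds hold for $\Delta^{\rm TIF}$.

We prove that the saturation order of the EV-GAN is three when $d'=1$ (Theorem 4) and infinite when $d'\ge2$ (Theorem 3). A single extra uniform variable thus lets one hidden ReLU layer exploit any degree of smoothness. The gain comes from the dependence of the output layer on $z^{(1)}$, since no fixed output transformation provides it (Proposition 5).

Section 2 describes the mechanism and states the rates. Section 3 applies them to the usual heavy-tailed distributions, and Section 4 lists some remaining questions. The main results are proved in the Appendix.

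## 2. Main results

We work with $Y=\log X$ and $\tilde Y=\tau(Z^{(1)})G(Z)$. We first study the laws generated by small regions of the latent space, and then assemble them.

### 2.1 Local approximation

Fix $E$. An *arc* is a function $u\mapsto\tau(u)(a+bu+E(u))$ on an interval where its derivative does not vanish. It describes $\tilde Y$ on a region where the NN is an affine function of $z^{(1)}$ alone.

**Proposition 1**

*(i) The inverses $y\mapsto u(y)$ of the arcs are exactly the nonconstant solutions of*
$$u''=\alpha(u)\,u'^2+\beta(u,y)\,u'^3,\qquad \alpha=\frac{2\theta'}{\theta},\quad \beta=\frac{y\theta''-E''}{\theta}. \tag{2}$$

*(ii) The function $\omega=-\theta''/\theta$ is bounded below by a positive constant on $[0,1)$. Moreover, $|\alpha|+|\omega'/\omega|\le C/(1-u)$ and $|\alpha'|+\omega\le C/(1-u)^2$.*

Equation (2) keeps its form under a translation of $y$ and an affine change of variable $u=u_0+hx$, the derivatives of $\theta$ and $E$ being then taken in $x$. Suppose that some polygons in the $(x,z^{(2)})$-plane are each given an arc. Their *area function* $\tilde F(y)$ is the total area of the set where these arcs are at most $y$. It is their contribution to the distribution function of $\tilde Y$, up to the factor $h$.

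**Proposition 2** *Let $n\ge2$ and $B\ge1$. There exist $L_0,C>0$, depending only on $(n,B)$, with the following property. Assume that:*

- *$\alpha$, $\beta$ and their derivatives up to order $n+3$ are continuous and bounded by $B$ on $[-1/B,1/B]^2$, and $|\beta(0,0)|\ge1/B$;*
- *$0<L\le L_0$, and $F\in C^{n+1}([0,L])$ has derivatives of orders $1,\dots,n+1$ bounded by $B$, with $F(0)=0$ and $F(L)\ge L/B$.*

*Then one can cut $[0,F(L)]\times[0,1]$ vertically into $2(n-1)$ rectangles, cut each rectangle along a diagonal, and give each triangle an arc with range $[0,L]$, so that*
$$\sup_{0\le y\le L}|\tilde F(y)-F(y)|\le CL^{n+1}.$$

To see the idea, take a rectangle of width $rL$. Give an increasing arc to one of its triangles and a decreasing arc to the other. If arcs were straight, the two ways of doing so would have area functions $ry^2/L$ and $2ry-ry^2/L$. Now place one rectangle of each kind side by side, with $r$ replaced by $r+L\zeta$ and $r-L\zeta$ respectively. The large terms cancel and leave $2\zeta y^2$, where $\zeta$ is free and may have either sign. For curved arcs, this term becomes $2\zeta(y^2+3\beta r^2y^3+\cdots)$. Pairs with different values of $r$ therefore control different combinations of Taylor coefficients.

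### 2.2 Approximation error

Let $s\ge2$ be an integer, $\rho<0$ and $K\ge2$. Put $Q(t)=\log q_X(1-e^{-t})$, extended by continuity at $t=0$. We write $X\in\mathcal P(s,\rho,K)$ if the following assumptions hold.

$(\mathbf H_1)$: $Q\in C^s([0,\infty))$, $Q(0)=0$ and $1/K\le Q'\le K$.

$(\mathbf H_2)$: $Q(t)=\gamma t+\lambda+R(t)$, where $|R^{(j)}(t)|\le Ke^{\rho t}$ for $j=0,\dots,s$.

Here $\gamma\in[1/K,K]$ is the tail-index and $|\lambda|\le K$. Up to a slowly varying factor, $(\mathbf H_2)$ with $s=2$ is the second-order assumption of Allouche et al. (2022). Larger values of $s$ require it to hold for more derivatives.

**Theorem 3** *Let $d'\ge2$. There exist $c,C>0$, depending only on $(s,\rho,K,d')$, such that for all large $J$,*
$$\sup_{X\in\mathcal P(s,\rho,K)}\ \inf_{G\in\mathcal G_J^{d'}}\Delta(X,G)\le CJ^{-s},$$
$$\sup_{X\in\mathcal P(s,\rho,K)}\ \inf_{G\in\mathcal G_J^{d'}}\Delta^{\rm TIF}(X,G)\ge c\,(J\log J)^{-s}.$$

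The exponent depends neither on $\rho$ nor on $d'\ge2$. When $d'=1$, triangles are unavailable. The generator can still *fold*, that is, pass several times through the same range of values. This gains exactly one order over the approximation of the TIF.

**Theorem 4** *Let $d'=1$.*

*(i) If $s\ge3$ and $\rho<-1$, there exists $C=C(s,\rho,K)$ such that for all large $J$,*
$$\sup_{X\in\mathcal P(s,\rho,K)}\ \inf_{G\in\mathcal G_J^{1}}\Delta(X,G)\le CJ^{-3}.$$

*(ii) There exist $c>0$ and a random variable $X$, belonging for every $(s,\rho)$ to some class $\mathcal P(s,\rho,K)$, such that $\Delta^{\rm TIF}(X,G)\ge cJ^{-3}$ for all $J\ge1$ and all $G\in\mathcal G^1_J$.*

In (ii), the coefficients $\kappa_k$ may depend on $J$ and be arbitrarily large. The obstruction is that the density of $\tilde Y$ can be strongly concave only on a set of small measure.

Another way of producing heavy tails is to apply a fixed transformation to the output of a NN, as in Wiese et al. (2020). With uniform input, such a generator saturates in every latent dimension.

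**Proposition 5** *Let $X$ satisfy $(\mathbf H_1)$ with $Q\in C^\infty$. Let $\Psi$ be a smooth increasing diffeomorphism from $\mathbb R$ onto an interval containing $[1,\infty)$. For every $d'\ge1$, there exists $c>0$ such that every $G\in\mathcal G_J^{d'}$ with $E=0$ satisfies*
$$\sup_x\big|\mathbb P(\Psi(G(Z))\le x)-\mathbb P(X\le x)\big|\ge cJ^{-d'(d'+1)}.$$

In the $d$-variate EV-GAN, the margins share the hidden layer, and the $m$th margin has the form (1) with $z^{(m)}$ in place of $z^{(1)}$. Give $\lfloor J/d\rfloor$ neurons to each margin and let it use any other coordinate as its second one. Since $|q_{\tilde X}-q_X|\le(e^{\Delta}-1)q_X$, Theorem 3 has the following consequence.

**Corollary 6** *Let the $d$ margins of a random vector belong to $\mathcal P(s,\rho,K)$, and let $d'\ge\max(d,2)$. Some EV-GAN with $J$ neurons reproduces all quantiles of all margins with relative error $\mathcal O((d/J)^s)$ as $J/d\to\infty$. The same rate holds in Wasserstein-$p$ distance, $p\ge1$, for each margin with $p\gamma<1$.*

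## 3. Illustration on usual distributions

Consider the Pareto, Burr, Fréchet, Fisher, inverse-gamma, Cauchy and Student distributions, conditioned on $X\ge1$. Each has a smooth positive density on $[1,\infty)$. Each survival function has the form $x^{-1/\gamma}A(x^{\rho/\gamma})$, with $\rho<0$, $A$ analytic at $0$ and $A(0)>0$. For $x=e^{Q(t)}$ and $\xi=x^{\rho/\gamma}$, this gives $e^{\rho t}=\xi A(\xi)^{-\rho}$. By analytic inversion, $Q(t)-\gamma t$ is an analytic function of $e^{\rho t}$ near $0$. Hence $(\mathbf H_1)$ and $(\mathbf H_2)$ hold for every $s$, with $K$ depending on $s$.

**Corollary 7** *For each of these distributions, $\inf_{G\in\mathcal G^2_J}\Delta(X,G)$ tends to zero faster than every power of $J$.*

This includes the Burr distribution with $\rho=-1$, which appears in the experiments of Allouche et al. (2022) but lies outside their approximation theorem. Proposition 5 applies to all these distributions too. For each of them, the EV-GAN with two latent coordinates therefore beats the generators of Proposition 5 by more than any power of $J$, even in Kolmogorov distance.

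## 4. Conclusion

The output layer of the EV-GAN was designed to produce heavy tails. Its curvature also removes the saturation of ReLU approximation, provided that a second latent coordinate is available.

These are results on expressive power. The constructions use large weights, and we make no claim about training or about the generated copula. Two questions on rates remain open: the logarithmic gap in Theorem 3, and the exact rate for $d'=1$ when $\rho\ge-1$.

## Appendix A. Auxiliary results

Throughout the proofs, $C$ may change from line to line. Unless otherwise stated, it depends only on the parameters of the statement being proved.

The first lemma describes the arc joining two nearby points.

**Lemma 8** *Let $k\ge1$, and let $\alpha,\beta$ have $C^k$ norms at most $B$ on $[-1/B,1/B]^2$. For $|r|\le2B$ and $|x_0|,|L|,|y|$ below a threshold depending on $(k,B)$, there is a function $U(x_0,r,L;y)$ such that $x_0+U$ solves (2) in $y$ and*
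$$U(x_0,r,L;0)=0,\qquad U(x_0,r,L;L)=rL,\qquad \partial_yU(x_0,r,0;0)=r.$$
*As functions of all four variables, $U$, $\partial_yU$ and $\partial^2_yU$ have $C^k$ norms at most $C(k,B)$.*

**Proof** Let $V(x_0,w;y)$ be the solution with initial value $x_0$ and initial slope $w$. By regular dependence on initial conditions, $V$ and $\partial_yV$ are bounded in $C^k$. By (2), so is $\partial_y^2V$. The condition at $y=L$ holds if
$$\int_0^1\partial_yV(x_0,w;L\xi)\,d\xi=r.$$
On $|w|\le2B+1$, the left side is within $\mathcal O(L)$ of the identity in $C^1$ norm. The implicit function theorem gives a solution $w(x_0,r,L)$, bounded in $C^k$, with $w(x_0,r,0)=r$. ■

To treat the tail uniformly, we use the *chart at level $t$*. Its coordinates $(x,y)$ stand for the latent value $1-e^{-t}(1-x)$ and the output value $Q(t)+y$. With $T=Q^{-1}$, the target distribution function becomes
$$F_t(y)=1-\exp\{t-T(Q(t)+y)\}.$$
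On $[0,1]$, uniformly in $t$, its first $s$ derivatives are bounded and $F_t'\ge1/C$.

**Lemma 9** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$, and let $E=-\lambda e_3+\kappa_2e_2+\kappa_4e_4$. In the chart at level $t\ge1$, on $|x|\le1/2$, $|y|\le1$,*
$$\alpha=\mathcal O(1/t),\qquad\beta=-\gamma(1-x)^{-2}+\mathcal O(1/t)$$
*in every $C^k$ norm. Moreover, at $u=1-e^{-t}$,*
$$\tau(u)(\gamma+E(u))=Q(t)+\mathcal O(e^{-t}+e^{\rho t}). \tag{3}$$
*The constants depend only on $(k,K,\kappa_2,\kappa_4)$.*

**Proof** In every $C^k$ norm with respect to $x$,
$$\tau=t-\log(1-x)+\mathcal O(e^{-t}),\qquad e_3=\frac{-1}{t-\log(1-x)}+\mathcal O(e^{-2t}),$$
while $e_2=\mathcal O(e^{-2t})$ and $e_4=\mathcal O(e^{-t}/t)$. This gives (3). It also gives $\theta_x=\mathcal O(t^{-2})$, $E_{xx}=\mathcal O(t^{-2})$ and $\theta_{xx}=-t^{-2}(1-x)^{-2}+\mathcal O(t^{-3})$. Substitute these in $\alpha=2\tau\theta_x$ and $\beta=\tau\{(Q(t)+y)\theta_{xx}-E_{xx}\}$. ■

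Our constructions first produce discontinuous functions. The next lemma replaces their jumps by steep ramps, a standard device (Bailey and Telgarsky, 2018; Yang et al., 2022).

**Lemma 10** *Assume $(\mathbf H_1)$. Let $0=h_0\le h_1\le\dots\le h_N<h_{N+1}=1$ be affine functions on $[0,1]$. Suppose that each region $\{h_k(z^{(2)})<z^{(1)}<h_{k+1}(z^{(2)})\}$ has positive area, and that $G=(A_k+E)(z^{(1)})$ there, with $A_k$ affine. Then*
$$\inf_{G'\in\mathcal G^2_{2N+2}}\Delta(X,G')\le\Delta(X,G).$$
*If all $h_k$ are constant, $\mathcal G^2_{2N+2}$ can be replaced by $\mathcal G^1_{2N+2}$.*

**Proof** We may assume $\Delta(X,G)<\infty$. Put $\phi_k=(A_k-A_{k-1})(z^{(1)})$, $D_k=z^{(1)}-h_k(z^{(2)})-k\sqrt\eta$, and
$$G_\eta=E+A_0+\sum_{k=1}^N\frac{\sigma(D_k+\eta\phi_k)-\sigma(D_k)}{\eta}.$$
This uses $2N+2$ neurons. The $k$th term is $\phi_k$ times a number in $[0,1]$, which equals $\mathbb 1\{D_k>0\}$ unless $D_k=\mathcal O(\eta)$. Also $D_k-D_{k+1}\ge\sqrt\eta$. For small $\eta$, it follows that $G_\eta(z)$ is a convex combination of values $(A_k+E)(z^{(1)})$ belonging to regions within $\mathcal O(\sqrt\eta)$ of $z$.

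Thus $\tau G_\eta\to\tau G$ almost everywhere, and $\inf\tau G_\eta\ge\operatorname{ess\,inf}\tau G-o(1)$. The two functions agree near the side $z^{(1)}=1$, where they are unbounded above, and are uniformly bounded elsewhere. Their quantile functions therefore agree on a fixed interval $[u',1)$.

On $(0,u']$, the quantile functions of $\tau G_\eta$ converge to that of $\tau G$ on a dense set. They are monotone and bounded below by $-\Delta(X,G)-o(1)$. The function $q_Y$ is uniformly continuous there and vanishes at $0$. Comparing on a fine finite grid gives $\limsup_{\eta\to0}\Delta(X,G_\eta)\le\Delta(X,G)$. ■

The last lemma reduces the lower bounds to statements on distribution functions.

**Lemma 11** *Under $(\mathbf H_1)$, $\ \sup_{1\le y\le2}|F_{\tilde Y}(y)-F_Y(y)|\le4K(1+2K)\,\Delta^{\rm TIF}(X,G)$.*

**Proof** We may assume $\epsilon=\Delta^{\rm TIF}(X,G)\le1/(2K)$. Since $\tau\le1+Kq_Y$, the quantile coupling satisfies $|\tilde Y-Y|\le\epsilon(1+KY)$. If $y\le2$ lies between $Y$ and $\tilde Y$, this implies $|Y-y|\le2\epsilon(1+2K)$. The density of $Y$ is at most $K$, and the bound follows. ■

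## Appendix B. Proof of main results

**Proof of Proposition 1.** (i) An inverse arc satisfies $y\theta(u)-E(u)=a+bu$. Differentiating gives
$$\theta/u'+y\theta'-E'=b,$$
and a second differentiation gives (2). Conversely, constants solve (2), so by uniqueness the derivative of a nonconstant solution never vanishes. Both steps can then be reversed.

(ii) A direct computation gives
$$\omega=\frac{2\{(1+u^2)\tau-4u^2\}}{(1-u^2)^2\tau^2}.$$
The function $\tau$ is convex in $u^2$, and its tangent at $u^2=1/2$ gives $\tau\ge3/8+2u^2$. The expression in braces is therefore at least $2u^4-13u^2/8+3/8\ge23/512$. The denominator is bounded, which proves the lower bound. The other bounds follow from $\tau\ge\log2$, $\tau'\le C/(1-u)$ and $\tau''\le C/(1-u)^2$. ■

**Proof of Proposition 2.** Cut $[x_0,x_0+rL]\times[0,1]$ along its rising diagonal. Above the point $x$, the lower triangle has height $(x-x_0)/(rL)$. By Lemma 8, there are an increasing and a decreasing arc from $[x_0,x_0+rL]$ onto $[0,L]$. They are at most $y$ on intervals of respective lengths
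$$U_+=U(x_0,r,L;y),\qquad U_-=-U(x_0+rL,-r,L;y).$$
Define the following functions of $(x_0,r,L;y)$:
$$\Phi=\frac{U_+^2+U_-^2}{2r},\qquad S=U_++U_-.$$
If the lower triangle has the increasing arc and the upper triangle the decreasing one, the area function is $\Phi/L$. If the arcs are exchanged, it is $S-\Phi/L$.

For $i=1,\dots,n-1$, put
$$r_i=\frac{i}{n(n-1)}\,\frac{F(L)}L,\qquad x_i=2L\sum_{l<i}r_l,\qquad x_i'=x_i+L(r_i+L\zeta_i),$$
where $\zeta\in\mathbb R^{n-1}$ is to be chosen. At $x_i$, place a rectangle of the first kind with $r=r_i+L\zeta_i$. At $x_i'$, place one of the second kind with $r=r_i-L\zeta_i$. For bounded $\zeta$ and small $L$, these rectangles tile $[0,F(L)]\times[0,1]$. Their area function is
$$\tilde F(y)=\sum_i\Big\{\frac{\Phi(x_i,r_i+L\zeta_i,L;y)-\Phi(x_i',r_i-L\zeta_i,L;y)}{L}+S(x_i',r_i-L\zeta_i,L;y)\Big\}.$$
Taylor's formula and Lemma 8 with $k=n+3$ give
$$\tilde F(y)=\sum_i\big(2\zeta_i\,\partial_r\Phi-r_i\,\partial_{x_0}\Phi+S\big)(0,r_i,0;y)+\mathcal O(L). \tag{4}$$
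This holds in $C^{n+1}$ norm with respect to $y$, uniformly for $\zeta$ in bounded sets.

Put $P_j(r)=\partial_y^j\Phi(0,r,0;0)$. We claim that the matrix
$$M=\big(2P_j'(r_i)\big)_{2\le j\le n,\ 1\le i\le n-1}$$
has a bounded inverse. Along a solution $x(y)$ of (2), the $l$th derivative is $p_l(x,y,x')$, where $p_1(x,y,w)=w$ and
$$p_{l+1}=\partial_yp_l+w\,\partial_xp_l+(\alpha w^2+\beta w^3)\,\partial_wp_l.$$
By induction, $p_l$ is a polynomial in $w$, divisible by $w$, with leading term $(2l-3)!!\,\beta^{l-1}w^{2l-1}$, where $(-1)!!=1$.

Let $V_r$ be the solution with $V_r(0)=0$ and $V_r'(0)=r$. By Leibniz's formula, $(V_r^2)^{(j)}(0)$ is a polynomial in $r$, divisible by $r^2$. Its leading term is $c_j\beta(0,0)^{j-2}r^{2j-2}$, where $c_j$ is a positive integer. Now $\Phi(0,r,0;\cdot)=(V_r^2+V_{-r}^2)/(2r)$. Hence $P_j'(r)$ is a polynomial in $r^2$ of degree exactly $j-2$, with leading coefficient $(2j-3)c_j\beta(0,0)^{j-2}$. The Vandermonde formula gives
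$$|\det M|=\prod_{j=2}^n\Big(2(2j-3)c_j|\beta(0,0)|^{j-2}\Big)\prod_{i<l}(r_l^2-r_i^2)\ge1/C.$$
The entries of $M$ are bounded, so the claim follows.

By (4), the equations $\tilde F^{(j)}(0)=F^{(j)}(0)$, $j=2,\dots,n$, can be written $\zeta=\zeta^0+\varepsilon_L(\zeta)$. Here $|\zeta^0|\le C$, and $\varepsilon_L$ is continuous and $\mathcal O(L)$ on the unit ball around $\zeta^0$. For small $L$, Brouwer's theorem gives a solution in that ball. Since $\tilde F^{(n+1)}$ is bounded by (4), we get $|(\tilde F-F)''|\le CL^{n-1}$ on $[0,L]$. Finally, $\tilde F-F$ vanishes at $0$ and $L$, so $|\tilde F-F|\le CL^{n+1}$. ■

**Proof of Theorem 3, upper bound.** It suffices to take $d'=2$.

*Step 1: correction and mesh.* Let $E=-\lambda e_3+\kappa_2e_2$ with $\kappa_2=-1-K\sup_{[0,1/2]}|e_3''|$. This function is analytic on a neighborhood of $[0,1)$. Since $e_2''=6u-4$, we have $E''\ge1$ on $[0,1/2]$. Proposition 1(ii) gives $\theta''<0$, and hence
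$$\beta(u,y)\le-\log2\qquad\text{for }0\le u\le1/2,\ y\ge0. \tag{5}$$
By Lemma 9, there is an integer $t_*\ge1$ such that $\beta(0,0)\le-\gamma/2$ in every chart of level $t\ge t_*$. Put $u_*=1-e^{-t_*}>1/2$.

We use a graded mesh, as is classical in free-knot approximation (DeVore, 1998). Let $\epsilon>0$ be small. For each integer $0\le k<\lceil\log(1/\epsilon)/\min(1,|\rho|)\rceil$, divide $[k,k+1]$ into as few equal steps as possible of length at most
$$\min\big(\epsilon^{1/s}e^{-\rho k/s},\ \epsilon^{1/(s+1)}\big). \tag{6}$$
This gives knots $0=t_0<\dots<t_N$ with $N\le C\epsilon^{-1/s}$. Put $y_i=Q(t_i)$, $u_i=1-e^{-t_i}$ and $L_i=y_{i+1}-y_i$. We call $[y_i,y_{i+1}]$ the $i$th *cell*.

On this cell, $|T^{(s)}|\le Ce^{\rho t_i}$, because every term of $T^{(s)}$ contains a factor $Q^{(j)}=R^{(j)}$ with $j\ge2$. In the definition of $F_{t_i}$, replace $T$ by its Taylor polynomial of degree $s-1$ at $y_i$, plus a multiple of $y-y_i$ that restores its value at $y_{i+1}$. The resulting function $F_i^\sharp$ has bounded derivatives up to order $s+1$ and agrees with $F_{t_i}$ at $0$ and $L_i$. Moreover,
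$$\sup_{[0,L_i]}|F_i^\sharp-F_{t_i}|\le Ce^{\rho t_i}L_i^s\le C\epsilon.$$

*Step 2: cells with $t_i\ge t_*$.* Apply Proposition 2 in the chart at level $t_i$, with $n=s$ and $F=F_i^\sharp$. This defines $G$ on $[u_i,u_{i+1}]\times[0,1]$. The error in the chart is at most $CL_i^{s+1}+C\epsilon\le C\epsilon$.

*Step 3: cells with $t_i<t_*$.* Divide each of $[0,1/2]$ and $[1/2,u_*]$ among these cells, in proportion to the masses $u_{i+1}-u_i$. Each cell receives two intervals of length comparable to $L_i$, with total length $u_{i+1}-u_i$.

On the rectangle above the second interval, use the increasing arc onto the cell. Its area function $U_i$ has bounded derivatives up to order $s+1$, by Lemma 8. On the rectangle above the first interval, apply Proposition 2 in translated coordinates, with $n=s$ and $F=e^{-t_i}F_i^\sharp-U_i$. This is allowed by (5). The combined error is at most $C\epsilon$.

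*Step 4: assembly.* The polygons assigned to the $i$th cell take their values in that cell and have total area $u_{i+1}-u_i$. In the original coordinates, their area function is within $C\epsilon e^{-t_i}$ of $F_Y-u_i$. The density of $Y$ on the cell is at least $e^{-t_i}/C$.

If we set $\tau G=q_Y(z^{(1)})$ for $z^{(1)}>u_N$, we would thus have $\Delta(X,G)\le C\epsilon$. Set instead $G=\gamma+E$ there. By (3), this changes $\tau G$, and hence each of its quantiles, by at most $C\epsilon$. The resulting function has $\mathcal O(N)$ cuts, ordered as in Lemma 10. That lemma gives a generator with $\mathcal O(\epsilon^{-1/s})$ neurons and error $\mathcal O(\epsilon)$. ■

**Proof of Theorem 3, lower bound.** We adapt to distributions the counting argument used for functions by Yarotsky (2017). Let $N\le J^2$ and $y_i=1+(i-1/2)/N$. Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $\chi(0)=1$. For $\iota\in\{0,1\}^N$ and $y\ge0$, put
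$$F_\iota(y)=1-e^{-y}+c_0N^{-s}\sum_{i=1}^N\iota_i\,\chi(N(y-y_i)).$$
The perturbation is supported in $[1,2]$ and has $C^s$ norm $\mathcal O(c_0)$. For $c_0$ small and independent of $N$, each $F_\iota$ is therefore the distribution function of $\log X$ for some $X\in\mathcal P(s,\rho,K)$.

Given $M$ pairs $(z,y)$, consider the pattern of indicators $\mathbb 1\{G(z)\le y\theta(z^{(1)})\}$. Let $\Pi(M)$ be the largest possible number of patterns as $G$ ranges over $\mathcal G^{d'}_J$. By homogeneity, we may take $a_j=\pm1$, which leaves $P=J(d'+1)+6$ real parameters. Recall that $m$ affine inequalities on $\mathbb R^P$ have at most $(m+1)^P$ patterns. Apply this first to the $MJ$ activations. Once these are fixed, the $M$ values $G(z)$ are linear in the parameters, and we can apply it again. This yields
$$\Pi(M)\le2^J(MJ+1)^P(M+1)^P.$$

We use the Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001, Chapter 3). If a class of sets has at most $\mathcal S$ traces on any $M$ points, the expected uniform error of its empirical frequencies on $M$ independent points is at most $C\sqrt{\log(2\mathcal S)/M}$. Take $M=J^{4s+2}$ and $\mathcal S=N\Pi(M)$. We obtain $M$ latent points whose empirical frequencies approximate $F_{\tilde Y}(y_i)$ within $o(J^{-2s})$, uniformly in $G$ and $i$.

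Suppose that each $F_\iota$ is approximated within $c_0N^{-s}/4$ on $[1,2]$ by some generator. For large $J$, the pattern of that generator on the resulting $MN$ pairs determines $\iota$. Hence $2^N\le\Pi(MJ^2)\le2^{C_1J\log J}$, with $C_1$ independent of $N$. This fails for $N=\lfloor C_1J\log J\rfloor+1$. Lemma 11 concludes the proof. ■

**Proof of Theorem 4(i).** We take $E=-\lambda e_3+\kappa_4e_4+\kappa_2e_2$ with $\kappa_2\ge0$. Put $\phi=\theta q_Y-\gamma-E$.

*Step 1: choice of $\kappa_4$ and $t_*$.* Write $v=1-u=e^{-t}$, so that $\tau=t-\log(1-v/2)$. Then
$$\theta q_Y-\gamma+\lambda e_3=\gamma(t\theta-1)+\lambda(\theta-e_1/t)+\theta R(t)=\frac vt\,W\Big(v,\frac1t\Big)+\theta R(t), \tag{7}$$
where $W$ is analytic near $(0,0)$ and linear in $(\gamma,\lambda)$. The derivative of $1/t$ with respect to $v$ is $1/(vt^2)$. Since $\rho<-1$, the second derivative of (7) with respect to $u$ is thus $\mathcal O(1/(vt^2))$. On the other hand, $e_4''\sim1/(vt^2)$, and $e_2''>0$ on $(2/3,1]$.

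Using also Lemma 9, we can fix $\kappa_4$ and an integer $t_*\ge2$ with the following properties, for all $\kappa_2\ge0$. First, $\phi''\le0$ on $[u_*,1)$, where $u_*=1-e^{-t_*}>3/4$. Second, in every chart of level $t\ge t_*$,
$$\beta(0,0)\le-\gamma/2,\qquad F_t''(0)=(T''-T'^2)(Q(t))\le-1/(2K^2). \tag{8}$$
We use the mesh of Theorem 3 with $(s,\rho)$ replaced by $(3,-1)$, and write $L=L_i$.

*Step 2: folding.* Fix $m\ge2$ and let $\nu\in[0,1/m]$. Divide a latent interval of length $rL$ into pieces of relative lengths $1-(m-1)\nu,\nu,\dots,\nu$. Give each nonempty piece the increasing arc onto the cell. By Lemma 8, the area function $\tilde F_\nu$ has a bounded third derivative, and
$$\tilde F_\nu''(0)=\alpha r^2\pi_2(\nu)+\beta r^3\pi_3(\nu)+\mathcal O(L),\qquad \pi_k(\nu)=(1-(m-1)\nu)^k+(m-1)\nu^k. \tag{9}$$
Here $\alpha,\beta$ are evaluated at the left endpoints, and the constants may depend on $m$ and $\kappa_2$. Note that $\pi_k(0)=1$ and $\pi_k(1/m)=m^{1-k}$. Only $k=1$ is needed in Lemma 8, and it applies up to $u=0$ because $e_4$ has a $C^3$ extension there.

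*Step 3: cells with $t_i<t_*$.* Divide each of $[0,1/2]$, $[1/2,3/4]$ and $[3/4,u_*]$ among these cells, in proportion to their masses. Each cell receives three intervals with $1/C\le r\le C$. We have $\beta\ge\kappa_2/C-C$ on the first and $\beta\le-\kappa_2/C+C$ on the third. These constants do not depend on $\kappa_2$.

Fix $\kappa_2$ so large that $\alpha r^2+\beta r^3$ exceeds $F_Y''(y_i)+1$ on the first interval and is below $F_Y''(y_i)-1$ on the third. Then fix $m$ so large that the main term of (9) at $\nu=1/m$ is at most $1/4$ in absolute value on all three.

Move the three folding parameters continuously from $(0,1/m,1/m)$ to $(1/m,1/m,0)$. For small $L$, the second derivative of the total area function at the left endpoint crosses $F_Y''(y_i)$. At the crossing, the error has second derivative $\mathcal O(L)$ on the cell and vanishes at both ends. It is therefore $\mathcal O(L^3)=\mathcal O(\epsilon)$.

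*Step 4: cells with $t=t_i\ge t_*$.* Work in the chart at level $t$, with $F=F_t$ and the latent interval $[0,F(L)]$. The computation of Proposition 1, with $E+\phi$ in place of $E$, gives
$$F''=\alpha F'^2+\beta F'^3+\delta,\qquad\delta=-(\tau\phi_{xx})(F)\,F'^3\ge0.$$
By (7) and the proof of Lemma 9, $\phi$ and its first three $x$-derivatives are $\mathcal O(e^{-t}/t)$. Hence $|\delta|+|\delta'|\le Ce^{-t}$.

The difference $D=F-\tilde F_0$ vanishes at $0$ and $L$, so $|D|+|D'|\le2L\sup|D''|$. Since $\tilde F_0$ solves (2),
$$D''=\delta+\mathcal O(|D|+|D'|),\qquad D'''=\delta'+\mathcal O(|D|+|D'|+|D''|).$$
For small $L$, it follows that $|D''|+|D'''|\le Ce^{-t}$ and $D''(0)\ge-CLe^{-t}$.

If $D''(0)\le0$, take $\nu=0$. Otherwise, (8) and (9) give $\tilde F_0''(0)<F''(0)<\tilde F_{1/m}''(0)$, for $m$ a large constant and $L$ small. Choose $\nu$ such that $\tilde F_\nu''(0)=F''(0)$. By Lemmas 8 and 9, $\tilde F_\nu(y)$ is smooth in $(\nu,L,y)$ for fixed $r$, with uniform bounds. Therefore
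$$D''(0)=\tilde F_\nu''(0)-\tilde F_0''(0)=\alpha r^2(\pi_2-1)+\beta r^3(\pi_3-1)+\mathcal O(L\nu)\ge\nu/C,$$
because $\alpha\le0$, $\beta\le-\gamma/2$, $\pi_2\le1$ and $\pi_3\le1-\nu$. Thus $\nu\le Ce^{-t}$, and $|\tilde F_\nu'''-\tilde F_0'''|\le C\nu\le Ce^{-t}$.

In both cases $|(F-\tilde F_\nu)''|\le CLe^{-t}$. Hence $|F-\tilde F_\nu|\le CL^3e^{-t}\le C\epsilon$, by (6). The assembly step of Theorem 3 now applies, with $\mathcal O(\epsilon^{-1/3})$ cuts, all of them vertical. ■

**Proof of Theorem 4(ii).** In Steps 1 and 2, all constants are absolute.

*Step 1: branches.* The functions $\log$ and $\operatorname{li}$ are definable in the Pfaffian closure of the real field, which is o-minimal (Speissegger, 1999). We use the following consequence of o-minimality (van den Dries, 1998, Chapter 3). For a definable family of functions of one variable, there is an integer $N_0$ such that the domain of each member splits into at most $N_0$ points and intervals on which that member is continuous, monotone and of constant sign. Our families are indexed by $(a,b,\kappa)\in\mathbb R^8$.

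For an inverse arc $u(y)$, put $w=u'$ and $\Gamma=\max(0,-|w|'')$. Let $G\in\mathcal G^1_J$. Its NN has at most $J+1$ affine pieces. After removing at most $CJ$ points from $(0,1)$, the function $\tau G$ is thus, on each remaining interval, either constant or an arc whose function $\Gamma_j$ is monotone. Likewise, $\psi=E''/\theta''$ has at most $C$ intervals of monotonicity.

Let $\mathcal B$ be the set of limits of $\tau G$ at the endpoints of these intervals, so that $|\mathcal B|\le CJ$. Extend each $\Gamma_j$ by zero outside the range of its arc. Off $\mathcal B$, the density of $\tilde Y$ is the sum of the functions $|w_j|$, and so
$$F_{\tilde Y}'''\ge-\sum_j\Gamma_j. \tag{10}$$

*Step 2: a bound on concavity.* We claim that for all $\Lambda\ge1$,
$$\operatorname{Leb}\Big\{y\in[1,2]:\sum_j\Gamma_j(y)>\Lambda\Big\}\le C\Lambda^{-1/4}. \tag{11}$$
Differentiating (2) gives
$$|w|''=|w|^3\big\{3\beta^2w^2+5\alpha\beta w+w\,\partial_u\beta+2\alpha^2+\alpha'+\partial_y\beta\big\}.$$
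Here $\beta=\omega(\psi-y)$, so $\partial_y\beta=-\omega$ and $\partial_u\beta=(\omega'/\omega)\beta+\omega\psi'$. Write $v=1-u$. By Proposition 1(ii), the expression in braces is at least $2\beta^2w^2-\omega|\psi'w|-Cv^{-2}$. Hence
$$\Gamma\le C|w|^3v^{-2}+H,\qquad H=\max\big(0,\ \omega|\psi'|w^4-2\beta^2|w|^5\big).$$
We now use $\min(1,x)\le x^p$ for $0<p\le1$. With $p=1/3$,
$$\min(1,C|w|^3v^{-2}/\Lambda)\le C\Lambda^{-1/3}|w|v^{-2/3}.$$
If $|\psi|\le4$, the choice $p=1/4$ and Young's inequality give
$$\min(1,H/\Lambda)\le\Lambda^{-1/4}|w|(\omega|\psi'|)^{1/4}\le\Lambda^{-1/4}|w|\big(\omega^{1/3}+|\psi'|\big).$$
If $|\psi|>4$ and $y\in[1,2]$, then $|\beta|\ge\omega|\psi|/2$. So $H=0$ unless $|w|\le2|\psi'|/(\omega\psi^2)$. In that case, the choice $p=2/5$ gives
$$\min(1,H/\Lambda)\le\Lambda^{-2/5}(\omega|\psi'|)^{2/5}|w|^{8/5}\le C\Lambda^{-2/5}|w|\,\omega^{-1/5}|\psi'|\,|\psi|^{-6/5}.$$
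Since $1/C\le\omega\le Cv^{-2}$, in all cases
$$\min(1,\Gamma/\Lambda)\le C\Lambda^{-1/4}|w|\,\big\{v^{-2/3}+|\psi'|(1+|\psi|)^{-6/5}\big\}.$$
Sum over the arcs, integrate over $y\in[1,2]$, and substitute $du=|w|\,dy$. The latent intervals are disjoint, so the measure in (11) is at most
$$C\Lambda^{-1/4}\int_0^1\big\{(1-u)^{-2/3}+|\psi'|(1+|\psi|)^{-6/5}\big\}\,du.$$
Each interval of monotonicity of $\psi$ contributes at most $10$ to the second term of the integral. This proves (11).

*Step 3: the target.* Fix $\Lambda\ge1$ such that the right side of (11) is at most $1/100$. Let $\chi$ be smooth, supported in $[1/2,5/2]$ and equal to $1$ on $[1,2]$. For $y\ge0$, put
$$F_Y(y)=1-e^{-y}+8\Lambda\Omega^{-3}\chi(y)\sin(\Omega y),$$
where $\Omega\in2\pi\mathbb N$ is so large that $F_Y'>0$. Then $Q(t)-t$ is smooth and compactly supported, so $X=e^Y$ belongs to the required classes. The set $I=\{y\in[1,2]:\cos(\Omega y)\ge1/2\}$ is a finite union of intervals of total length $1/3$, and $F_Y'''\le-3\Lambda$ on $I$.

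Divide $[1,2]$ into $M=C_2J$ equal windows, with $C_2$ a large integer. At least $M/4$ windows lie in $I$ and avoid $\mathcal B$. The set in (11) occupies a third or more of at most $3M/100$ windows. Hence some window in $I\setminus\mathcal B$ contains points $y'$ and $y''$, in its first and last thirds, at which $\sum_j\Gamma_j\le\Lambda$.

Each $\Gamma_j$ is monotone on that window, so $\Gamma_j\le\Gamma_j(y')+\Gamma_j(y'')$ on its middle third. By (10), $(F_{\tilde Y}-F_Y)'''\ge\Lambda$ there. A third difference with step $1/(9M)$ gives
$$8\sup_{[1,2]}|F_{\tilde Y}-F_Y|\ge\Lambda(9M)^{-3}.$$
Lemma 11 concludes the proof. ■

**Proof of Proposition 5.** We count pieces, as Bailey and Telgarsky (2018) do for a scalar input. The $J$ activation hyperplanes cut the latent cube into polytopes with at most $(J+2d')^{d'}$ vertices in total. Triangulate them without adding vertices. On each simplex, $G$ is affine, and the volume of $\{G\le y\}$ is a polynomial of degree at most $d'$ between consecutive vertex values. The distribution function of $G(Z)$ is therefore piecewise polynomial of degree at most $d'$, with $\mathcal O(J^{d'})$ breakpoints.

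The function $F_X\circ\Psi$ is smooth, bounded and nonconstant on a half-line, so it is not a polynomial there. Its derivative of order $d'+1$ is thus bounded away from zero on some fixed interval. That interval contains a subinterval of length at least $J^{-d'}/C$ without breakpoints. A finite difference of order $d'+1$ on this subinterval annihilates the polynomial and gives the stated bound. ■
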